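\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\renewcommand{\O}{{\mathcal O}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\bar h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The watershed limit of Lipschitz learning]{The watershed limit of Lipschitz learning with self-tuning weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lipschitz learning with self-tuning weights multiplies the edge weights of a graph by a power $\alpha$ of a density estimate. Calder found its continuum limit for fixed $\alpha$, and showed in a one dimensional example that classification improves as $\alpha$ grows. We identify the classifier, in every dimension $d\geq 2$, when $\alpha$ grows with the amount of unlabeled data and the number of labels stays finite. It converges to the seeded watershed of the density, whose decision regions are unions of basins of attraction of the gradient flow. The clusters may overlap, and our error estimates are uniform in $\alpha$. On a graph of bandwidth $h$, a density estimate with error $o(h+1/\alpha)$ is enough, and this threshold is sharp in the worst case. Across a decision boundary the learned function has an explicit Gaussian profile. As a consequence, the probability of missing the clusters is exponentially small in the number of labels.
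\end{abstract}

\maketitle

\section{Introduction}

Labels are expensive in most applications of machine learning, and unlabeled examples are cheap. Semi-supervised learning tries to read the class boundaries off the distribution of the unlabeled data, so that a few labels suffice to name the classes. Graph-based methods do this by joining similar data points and spreading the labels along the edges.

Let $\X$ be the vertex set of a graph with symmetric weights $w(x,y)\geq 0$, and let $g$ be given on a subset $\O\subset\X$. Harmonic extension of $g$ \cite{ZGL} degenerates when $\O$ is fixed and $\X$ grows \cite{NSZ,ElAlaoui}. \emph{Lipschitz learning} \cite{Kyng} does not. It solves
\begin{equation}\label{eq:graph}
Lu(x):=\max_{y\in\X}w(x,y)(u(y)-u(x))+\min_{y\in\X}w(x,y)(u(y)-u(x))=0
\end{equation}
on $\X\setminus\O$, with $u=g$ on $\O$. Calder \cite{Calder} proved that with kernel weights the continuum limit of \eqref{eq:graph} ignores the density $f$ of the data, as conjectured in \cite{ElAlaoui}. He also proved that if each weight is multiplied by $\hat f(x)^\alpha\hat f(y)^\alpha$, where $\hat f$ estimates $f$, then the limit solves
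\begin{equation}\label{eq:pde}
\Delta_\infty u+2\alpha\nabla\log f\cdot\nabla u=0,
\end{equation}
where $\Delta_\infty$ is the normalized $\infty$-Laplacian. These are the \emph{self-tuning} weights.

Equation \eqref{eq:pde} shows that the algorithm uses the density. It does not say whether the algorithm finds the clusters. Calder answered this for a one dimensional example that can be solved by hand, where the accuracy tends to one as $\alpha\to\infty$. In higher dimensions he relied on simulations. In dimension five these showed the accuracy falling again for large $\alpha$, which he attributed to noise in $\hat f$. Two questions remain. Which classifier does the method approach as $\alpha$ grows, and how large can $\alpha$ be for a given density estimate?

Later work extended the continuum limit of Lipschitz learning to sparser graphs and gave convergence rates \cite{RB,BCR1,BCR2}, and identified the limiting operator on $k$-nearest neighbor graphs \cite{FCL}. None of it lets the strength of the reweighting grow. Guarantees for classification with few labels are known for other methods \cite{Rigollet,SNZ,CE}. They concern the points inside high density clusters, or densities with gaps or jumps, and do not locate the boundary between two clusters that overlap.

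In this paper we answer the first question, and answer the second in the worst case over density estimates. We show that the learned function becomes constant along the gradient lines of $f$, and converges to the seeded watershed of $f$. The decision regions are therefore unions of the basins of attraction that define the clusters in modal clustering \cite{FH,Chacon,AQ1}. The relevant length is
\[\ell=h+1/\alpha,\]
where $h$ is the bandwidth of the graph. Convergence holds if the error in $\hat f$ is much smaller than $\ell$, and can fail on an open set if it is much larger. In particular, under the hypotheses of \cite{Calder} with a nonincreasing kernel, $\alpha$ may tend to infinity at any rate.

Two earlier results are close to ours. On a fixed graph, raising the weights to a large power turns many label propagation methods into a spanning forest, or watershed, computation \cite{PW}. Hill climbing algorithms, including one on a geometric graph, recover the basins of $f$ when the density estimate is accurate enough to give the uphill direction \cite{AQ2,ACQ}. Together these suggest our limit when $\alpha=\infty$. They do not apply when $\alpha h$ is bounded. They also leave out the case in which $\hat f$ does not resolve the gradient of $f$, and may have many spurious local maxima.

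Our results do not follow by letting $\alpha\to\infty$ in \eqref{eq:pde}. The weights vary over a factor exponential in $\alpha$, and once $\alpha h$ is of order one the Taylor expansion that leads to \eqref{eq:pde} is no longer valid. The main step is a consistency estimate that holds uniformly in $\alpha h$ (Theorem \ref{thm:cons}). When $\alpha h$ is not small, we prove it by reflecting the steepest edge at a vertex. When $\alpha h$ is small, we compare with graph cones at an intermediate scale, an idea we take from \cite{CEG,AS,BCR1}. The error function barrier in Theorem \ref{thm:profile} is adapted from the theory of linear diffusions near a separatrix \cite{ML}.

\section{Main results}\label{sec:main}

We work on the torus $\T^d=\R^d/\Z^d$ with $d\geq2$. Fix a finite nonempty set $\O\subset\T^d$, labels $g:\O\to\R$, and a positive function $f\in C^2(\T^d)$. Let $F=\log f$, and let $\varphi_t$ be the flow of $\dot x=\nabla F(x)$. The vertex set $\X\supset\O$ is any finite set, and
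\[r=\sup_{x\in\T^d}\dist(x,\X).\]

The kernel $\Phi:\R\to[0,\infty)$ is nonincreasing and constant on $(-\infty,0]$, with $\Phi(s)\geq1$ for $s<1$ and $\Phi(s)=0$ for $s\geq2$. It need not be continuous. The standard base weights are $\sigma(x,y)=\Phi(|x-y|/h)$. To include $k$-nearest neighbor graphs, we fix a Lipschitz function $\beta:\T^d\to(0,1]$ and allow any symmetric $\sigma$ such that, for some $\eta\geq0$,
\begin{equation}\label{eq:sigma}
\Phi\Big(\frac{|x-y|}{h\beta(x)}+\eta\Big)\leq\sigma(x,y)\leq\Phi\Big(\frac{|x-y|}{h\beta(x)}-\eta\Big).
\end{equation}
The standard case is $\beta=1$, $\eta=0$. Given $\hat f:\X\to(0,\infty)$ and $\alpha>0$, let $u$ solve \eqref{eq:graph} with
\[w(x,y)=\hat f(x)^\alpha\hat f(y)^\alpha\sigma(x,y).\]

Let $\Xi=\log(\hat f/f)$. We measure the errors in the graph and in the density estimate by
\[\eps_0=\frac rh+\eta+\ell\operatorname{Lip}(\beta),\qquad E=\max_{|x-y|\leq\ell}\frac{|\Xi(x)-\Xi(y)|}{\ell},\]
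and we set
\begin{equation}\label{eq:delta}
\eps=\eps_0+E,\qquad\delta=\sqrt\eps+\sqrt{\ell\log(1/\ell)}.
\end{equation}
If $|\Xi|\leq R$ then $E\leq2R/\ell$. Constants $C,c>0$ may depend on $d,f,\Phi,\beta,\O,g$ and on the sets named in a statement. They never depend on $\X$, $\hat f$, $h$ or $\alpha$.

Our first result needs no further assumption on $f$. A \emph{hill} is a connected component $H$ of a set $\{f>a\}$ such that $H$ contains at least one labeled point and all labels in $H$ have the same value $g_H$. The \emph{catchment} of $H$ is the open set of points whose forward orbit enters $H$ and avoids $\O\setminus H$.

\begin{theorem}\label{thm:hill}
Let $K$ be a compact subset of the catchment of a hill $H$. If $\ell+\eps\leq c$, then
\[|u-g_H|\leq C\ell^3\quad\text{on }K\cap\X.\]
\end{theorem}

For generic data we can describe $u$ almost everywhere, including the basins that contain no labels. We assume:
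\begin{enumerate}
\item[(G)] $F$ is a Morse function whose stable and unstable manifolds meet transversally. Each labeled point lies on an orbit that runs from a local minimum to a local maximum. The values of $F$ at the critical points and labeled points are all distinct.
\end{enumerate}
A local maximum is called a \emph{mode}, and a critical point where $D^2F$ has exactly one positive eigenvalue is called a \emph{pass}. Two orbits leave each pass, and by transversality they end at modes.

We assign a value $g_m$ to each mode $m$. Let $a(m)$ be the largest $a$ for which the component $P$ of $\{F\geq a\}$ containing $m$ contains a labeled point. Let $\Omega$ be the component of $\{F>a(m)\}$ containing $m$. By (G) and the Morse lemma, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $P=\overline\Omega$, and $P$ contains one labeled point $o$. We set $g_m=g(o)$.
\item[(b)] $P=\overline\Omega\cup\overline{\Omega'}$, where $\Omega'$ is another component of $\{F>a(m)\}$ and $\overline\Omega\cap\overline{\Omega'}$ is a single pass. The labeled points of $P$ lie in $\Omega'$. The orbit that leaves the pass into $\Omega'$ ends at a mode $m'$ with $a(m')>a(m)$. We set $g_m=g_{m'}$.
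\end{enumerate}
The \emph{seeded watershed} $u_\infty$ equals $g_m$ on the basin of attraction of $m$. Let $\Sigma$ be the set of points that lie in no such basin, or whose forward orbit meets $\O$. It is closed and has measure zero.

\begin{theorem}\label{thm:water}
Assume (G). If $\ell+\eps\leq c$, then
\[|u(x)-u_\infty(x)|\leq C\ell^3\quad\text{for all }x\in\X\text{ with }\dist(x,\Sigma)\geq C\delta.\]
\end{theorem}

We next look inside the transition layer. The points that flow into a pass form a hypersurface $\Gamma$. Given a unit normal $\nu$ to $\Gamma$, define on $\Gamma$
\begin{equation}\label{eq:var}
\lambda=\nu\cdot D^2F\nu,\qquad\varsigma(\xi)^2=2\int_0^\infty\exp\Big(-2\int_0^t\lambda(\varphi_\tau(\xi))\,d\tau\Big)dt.
\end{equation}
The integral converges because $\lambda>0$ at the pass.

\begin{theorem}\label{thm:profile}
Assume (G), that $f$ is smooth, and that $g$ takes the values $\pm1$. Suppose that $u_\infty=1$ on the side of $\Gamma$ into which $\nu$ points and $u_\infty=-1$ on the other side. Let $K\subset\Gamma$ be compact and put $\delta_1=\sqrt\eps+\ell\log(1/\ell)$. If $\ell+\eps\leq c$, then every vertex $x=\xi+s\nu(\xi)$ with $\xi\in K$ and $|s|\leq c$ satisfies
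\[\erf\Big(\frac{\sqrt\alpha\,(s-C\delta_1)}{\varsigma(\xi)}\Big)-C\ell^3\leq u(x)\leq\erf\Big(\frac{\sqrt\alpha\,(s+C\delta_1)}{\varsigma(\xi)}\Big)+C\ell^3.\]
In particular, $u(x)$ has the sign of $s$ when $|s|$ exceeds a constant multiple of $\delta_1$.
\end{theorem}

These theorems give convergence whenever $\ell\to0$, $\eps_0\to0$ and $R/\ell\to0$. The last condition marks the correct threshold.

\begin{theorem}\label{thm:sharp}
Consider a sequence of base graphs and exponents with $\ell_n\to0$ and $\eps_{0,n}\to0$, and let $R_n/\ell_n\to\infty$. Let $x_0$ be the starting point of a smooth curve that avoids $\O$, ends in a hill $H$, and along which $f$ has positive derivative. Then there are estimates $\hat f_n$ with $|\log(\hat f_n/f)|\leq R_n$ for which $u_n\to g_H$ uniformly on a neighborhood of $x_0$.
\end{theorem}

Such a curve can cross a basin boundary, so $x_0$ may lie in the catchment of a hill with a different label.

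We now specialize to random data.

\begin{corollary}\label{cor:iid}
Let $\X_n$ consist of $\O$ and $n$ i.i.d.\ points with a positive $C^2$ density $\rho$. Use either
\begin{enumerate}
\item[(i)] $\sigma(x,y)=\Phi(|x-y|/h_n)$ and $\hat f(x)=(nh_n^d)^{-1}\sum_y\sigma(x,y)$, or
\item[(ii)] the unweighted symmetric $k_n$-nearest neighbor graph, with $1/\hat f(x)$ the distance from $x$ to its $k_n$th neighbor, and $h_n$ a constant multiple of $(k_n/n)^{1/d}$.
\end{enumerate}
Suppose that $h_n\to0$, $\alpha_n\to\infty$ and
\begin{equation}\label{eq:scaling}
\frac{nh_n^d}{\log n}\Big(h_n+\frac1{\alpha_n}\Big)^2\longrightarrow\infty.
\end{equation}
Then $\eps_n\to0$ almost surely, so Theorems \ref{thm:hill} and \ref{thm:water} apply, with the hills and basins of $\rho$.
\end{corollary}

\begin{remark}
If $nh_n^{d+2}/\log n\to\infty$, as assumed for self-tuning weights in \cite{Calder}, then \eqref{eq:scaling} holds for every $\alpha_n$. If only $nh_n^d/\log n\to\infty$, it holds for $\alpha_n^2=o(nh_n^d/\log n)$. The watershed can therefore be recovered at every bandwidth $h_n\to0$ of larger order than the connectivity scale.
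\end{remark}

\begin{remark}
When $\delta_1\ll\alpha^{-1/2}$, Theorem \ref{thm:profile} shows that the layer has width of order $\alpha^{-1/2}$, so this term in $\delta$ is sharp up to the logarithm. The profile depends neither on the kernel nor on $\alpha h$. Section \ref{sec:example} shows that the power of $E$ in $\delta$ is also sharp.
\end{remark}

\begin{remark}\label{rem:limits}
The estimates $\hat f_n$ in Theorem \ref{thm:sharp} are chosen to mislead the algorithm. We do not know whether the random fluctuations of a kernel density estimate do the same when \eqref{eq:scaling} fails. We also say nothing about the position of the decision boundary inside a valley on which $f$ is constant.
\end{remark}

\subsection{Outline}
Section \ref{sec:max} derives two comparison results from the maximum principle. Section \ref{sec:cons} proves the uniform consistency estimate, and Section \ref{sec:proof} proves the four theorems. Section \ref{sec:app} discusses the number of labels and the rate. Corollary \ref{cor:iid} is proved in Appendix \ref{app}.

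\section{The maximum principle}\label{sec:max}

From now on $\ell$ and $\eps_0$ are small. Edges then have length at most $3h$, and $\sigma(x,y)\geq1$ when $|x-y|\leq h\beta(x)/2$, so the graph is connected. Chaining vertices along a segment gives
\begin{equation}\label{eq:chain}
|\Xi(x)-\Xi(y)|\leq CE(\ell+|x-y|).
\end{equation}
Multiplying $\hat f$ by a constant does not change $u$, so we may arrange that $|\Xi|\leq CE$.

We use the following facts from \cite{Calder}. Suppose every vertex of a finite graph is joined by a path to a set $B$. If $Lv\geq0\geq Lv'$ off $B$, then $v-v'$ attains its maximum on $B$. Also, \eqref{eq:graph} has a unique solution, and $\min g\leq u\leq\max g$. Except in Theorem \ref{thm:profile}, we normalize so that $0\leq u\leq1$. Since $L$ is odd, it is enough to prove upper bounds.

For $V\subset\X$, let $\partial V$ be the set of vertices outside $V$ that are adjacent to $V$. The next lemma is comparison with graph cones, as in \cite{BCR1}.

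\begin{lemma}\label{lem:cone}
Let $D$ be the shortest path distance from a vertex $y$, with edge lengths a fixed multiple of $1/w$. Let $a\in\R$ and $b\geq0$. If $u\leq a+bD$ on $\partial V$ and on $V\cap(\O\cup\{y\})$, then $u\leq a+bD$ on $V$.
\end{lemma}

\begin{proof}
We may take the lengths to be $1/w$. At a vertex $z\neq y$, the numbers $w(z,z')(D(z')-D(z))$ lie in $[-1,1]$, and one of them is $-1$. Hence $LD(z)\leq0$. Apply the maximum principle to the graph formed by the edges that meet $V$.
\end{proof}

It follows that values at low density have almost no influence on a region of high density.

\begin{lemma}\label{lem:pocket}
Let $U,N\subset\T^d$ be open, and let $K\subset U$ be compact and connected, with $F<\min_KF$ on $\partial U\setminus N$. Suppose $\ell+\eps_0+\max|\Xi|\leq c$. If $x,y$ are vertices within distance $c$ of $K$, then
\[u(x)\leq\max_Bu+Ce^{-c\alpha},\]
where $B$ consists of $y$, the labeled points in $U$, and the vertices within $3h$ of $N$.
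\end{lemma}

\begin{proof}
Let $a=\min_KF$, and choose $\tau>0$ with $F\leq a-5\tau$ on $\partial U\setminus N$. Give the edges length $h/w$, and let $D$ be the distance from $y$. A path of at most $C/h$ edges joins $x$ to $y$ near $K$, with $\sigma\geq1$ and $\log\hat f\geq a-\tau$ along it. Thus $D(x)\leq Ce^{-2\alpha(a-\tau)}$.

Let $V=U\cap\X$. A vertex $z\in\partial V\setminus B$ is within $3h$ of $\partial U\setminus N$. As $F$ is Lipschitz, every path from $z$ to $y$ has at least $c/h$ edges on which $\log\hat f\leq a-2\tau$. Hence $D(z)\geq D_0:=ce^{-2\alpha(a-2\tau)}$. Lemma \ref{lem:cone} gives $u\leq\max_Bu+D/D_0$ on $V$.
\end{proof}

Since $\ell\geq1/\alpha$, we have $e^{-c\alpha}\leq C\ell^3$.

\section{Consistency for smooth functions}\label{sec:cons}

The learned function varies rapidly when $\alpha$ is large, so we use test functions $G(\zeta)$ with $G'=e^{2\alpha\Psi}$. Inserting one into \eqref{eq:pde} and dividing by $2\alpha G'$ gives the leading term $\nabla F\cdot\nabla\zeta+\Psi'(\zeta)|\nabla\zeta|^2$. We show that the graph equation controls this expression for all values of $\alpha h$. In the statement, $W$ stands for any smooth local approximation of $\log\hat f$. By \eqref{eq:chain}, one may take $W=F$ and $\eps$ as in \eqref{eq:delta}.

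\begin{theorem}\label{thm:cons}
Let $M,\Lambda\geq1$ and $\eps\geq\eps_0$. Let $x$ be a vertex such that $B=B(x,6\ell)$ contains no labeled point. Suppose $W,\zeta\in C^2(B)$ and $\Psi\in C^2(\R)$ satisfy
\begin{gather*}
|\nabla W(x)|,\ |\nabla\zeta(x)|,\ |\Psi'(\zeta(x))|,\ \|\Psi''\|_\infty\leq M,\\
\|D^2W\|_\infty,\ \|D^2\zeta\|_\infty\leq\Lambda,\qquad\osc_{B\cap\X}(\log\hat f-W)\leq M\ell\eps.
\end{gather*}
Let $G'=e^{2\alpha\Psi}$. If $u-G(\zeta)$ attains its maximum over $B\cap\X$ at $x$, then
\begin{equation}\label{eq:cons}
\nabla W\cdot\nabla\zeta+\Psi'(\zeta)|\nabla\zeta|^2\geq-C(\sqrt\eps+\Lambda\ell)\quad\text{at }x,
\end{equation}
where $C$ depends only on $M,d,\Phi$ and $\beta$.
\end{theorem}

\begin{proof}
There is nothing to prove if $\nabla\zeta(x)=0$. Otherwise we divide $\zeta$ by $|\nabla\zeta(x)|$ and rescale the arguments of $G$ and $\Psi$. This replaces $\Lambda$ by at most $M\Lambda/|\nabla\zeta(x)|$ and divides the left side of \eqref{eq:cons} by $|\nabla\zeta(x)|$. It is therefore enough to treat the case in which $p=\nabla\zeta(x)$ is a unit vector.

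By translating and by multiplying $u$, $G$ and $\hat f$ by constants, we may assume that $x=0$, that $u,\zeta,W,\log\hat f$ vanish at $0$, and that $G(0)=\Psi(0)=0$. Then $u\leq G(\zeta)$ on $B\cap\X$. Put
\[\mu=\Psi'(0),\qquad b_0=\nabla W(0),\qquad b=b_0+\mu p,\qquad\theta=-b\cdot p.\]
Assume for a contradiction that
\begin{equation}\label{eq:contra}
\theta\geq A(\sqrt\eps+\Lambda\ell),
\end{equation}
where $A$ is a large constant, chosen last. Since $\theta\leq C$, both $\eps$ and $\Lambda\ell$ are small. With $\hb=h\beta(0)$, which is comparable to $h$, \eqref{eq:sigma} gives
\begin{equation}\label{eq:local}
\Phi(|y-z|/\hb+C\eps)\leq\sigma(y,z)\leq\Phi(|y-z|/\hb-C\eps)\quad\text{for }y\in B.
\end{equation}
We distinguish two cases by means of a small constant $c_1$.

\medskip
1. Suppose $\alpha\hb\leq c_1\theta$. Let $c_\Phi=\sup_tt\Phi(t)$ and give the edges length $c_\Phi\hb/w$. By \eqref{eq:local}, every edge in $B$ satisfies
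\begin{equation}\label{eq:lower}
c_\Phi\hb/\sigma(y,z)\geq(1-C\eps)|y-z|.
\end{equation}
Taking $t$ slightly below a near maximizer of $t\Phi(t)$, we also find $t\in[c,2]$ such that
\begin{equation}\label{eq:upper}
c_\Phi\hb/\sigma(y,z)\leq(1+C\eps)t\hb\quad\text{whenever }|y-z|\leq t\hb+2r.
\end{equation}
Choose an integer $J$ so that $s=Jt\hb$ satisfies $2c_1\theta\leq\alpha s\leq4c_1\theta$. Then $2\hb\leq s\leq\ell/2$, and
\[\kappa=\eps+(\alpha s)^2+\Lambda s\]
is small. In this case $\alpha\ell\leq C$, so on $B(0,8s)$ we have
\begin{align}
w(y,z)&=\sigma(y,z)\big(1+\alpha b_0\cdot(y+z)+O(\kappa)\big),\label{eq:wexp}\\
G(\zeta(z))&=p\cdot z+\alpha\mu(p\cdot z)^2+O(\kappa s).\label{eq:Gexp}
\end{align}
The constants here do not depend on $c_1$.

Take vertices within $r$ of the points $-jt\hb p$, $0\leq j\leq J$, starting with $0$. Call the last one $y$, and let $D$ be the distance from $y$. Summing \eqref{eq:upper} and \eqref{eq:wexp} along this path gives
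\begin{equation}\label{eq:D0}
D(0)\leq s+\alpha s^2\,b_0\cdot p+C\kappa s.
\end{equation}
For a lower bound on $D$, let $\psi(z)=|z-y|(1-\alpha b_0\cdot(y+z))$. On $B(0,8s)\setminus\{y\}$,
\[|\nabla\psi(z)|=1-2\alpha b_0\cdot z+O((\alpha s)^2).\]
By \eqref{eq:lower} and \eqref{eq:wexp}, the change of $\psi$ along an edge in this ball is at most $1+C\kappa$ times the length of the edge. Let $V=\X\cap B(y,2s)$. A vertex $z\in\partial V$ has the form $z=y+\varrho n$, with $|n|=1$ and $2s\leq\varrho\leq\frac72s$. A path from $y$ that leaves $B(y,5s)$ has length more than $4s\geq\psi(z)$. Hence $D(z)\geq(1-C\kappa)\psi(z)$, and \eqref{eq:Gexp} yields
\[\frac{G(\zeta(z))-G(\zeta(y))}{D(z)}\leq(p\cdot n)_+\big(1+\alpha b\cdot(y+z)\big)+C\kappa.\]
Now $p\cdot n=1-\frac12|n-p|^2$, and
\[b\cdot(y+z)=\theta(2s-\varrho)+\varrho\,b\cdot(n-p)+O(\eps s)\leq Cs(|n-p|+\eps).\]
The quotient is therefore at most $1+C\kappa$. Lemma \ref{lem:cone} gives $u\leq G(\zeta(y))+(1+C\kappa)D$ on $V$. At the origin, by \eqref{eq:Gexp} and \eqref{eq:D0}, this reads
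\[0\leq(-s+\alpha\mu s^2)+(s+\alpha s^2b_0\cdot p)+C\kappa s=s(C\kappa-\alpha s\theta).\]
But \eqref{eq:contra} implies
\[\kappa\leq\alpha s\theta\Big(\frac1{2c_1A^2}+4c_1+\frac1A\Big).\]
This is a contradiction when $c_1$ is small and then $A$ is large. We fix such a $c_1$.

\medskip
2. Suppose $\alpha\hb>c_1\theta$. Since $Lu(0)=0$ and $u\leq G(\zeta)$,
\[\max_yw(0,y)G(\zeta(y))+\min_yw(0,y)G(\zeta(y))\geq0.\]
A vertex near $-\hb p/2$ shows that the minimum is negative. So the maximum is attained at a neighbor $v$ with $\zeta(v)>0$, and every neighbor $y$ with $\zeta(y)<0$ satisfies
\[Q(y):=\log\frac{w(0,y)|G(\zeta(y))|}{w(0,v)G(\zeta(v))}\leq0.\]
We will find a $y$ that violates this.

Let $S(s)=\sinh(\alpha\mu s)/(\alpha\mu)$, with $S(s)=s$ if $\mu=0$. Then
\[G(s)=S(s)\exp\big(\alpha\mu s+O(\alpha s^2)\big).\]
The function $S$ is odd. For $s>0$, the ratio $S(s)/s$ is nondecreasing and $(\log S)'\leq1/s+C\alpha$. As $\zeta(y)$ and $\zeta(v)$ have opposite signs, their squares are at most $Ch|y-v|$. Expanding $W+\mu\zeta$, we obtain
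\[Q(y)\geq Q_0(y)+\alpha b\cdot(y-v)-C\alpha\big(\Lambda h|y-v|+\ell\eps\big),\qquad Q_0(y):=\log\frac{\sigma(0,y)S(|\zeta(y)|)}{\sigma(0,v)S(\zeta(v))}.\]
We will take $y$ within $C\eps h$ of a point $\bar v$ that satisfies
\begin{equation}\label{eq:target}
b\cdot(\bar v-v)\geq\tfrac12\theta|\bar v-v|.
\end{equation}
Then, by \eqref{eq:contra} and $\alpha\ell=1+\alpha h$,
\begin{equation}\label{eq:Q}
Q(y)\geq Q_0(y)+\tfrac14\alpha\theta|\bar v-v|-C(1+\alpha h)\eps.
\end{equation}
Write $v=|v|(p\sin\vartheta+q\cos\vartheta)$, where $q\perp p$ is a unit vector and $|\vartheta|\leq\pi/2$. Since $\zeta(v)>0$, we have $\vartheta\geq-C\Lambda h\geq-C\theta/A$. There are three possibilities.

\emph{A short edge:} $|v|\leq\hb/(8\Phi(0))$. Let $\bar v=v-(p\cdot v+\hb/2)p$, which satisfies \eqref{eq:target}, and let $y$ be a vertex nearest to it. Then $\sigma(0,y)\geq1$ and $-\zeta(y)\geq2\Phi(0)\zeta(v)$. Thus
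\[Q_0(y)\geq\log2,\qquad|\bar v-v|\geq ch.\]

In the other two cases $|v|>\hb/(8\Phi(0))$, and $\bar v$ is a reflection of $v$. We let $y$ be a vertex nearest to $(1-C\eps)\bar v$. If this $C$ is large enough, then $\sigma(0,y)\geq\sigma(0,v)$ by \eqref{eq:local}.

\emph{A long edge with $\vartheta\geq\pi/4$.} Let $\bar v=v-2(p\cdot v)p$, which satisfies \eqref{eq:target}. The numbers $-\zeta(y)$ and $\zeta(v)$ are at least $ch$ and differ by at most $Ch(\eps+\Lambda h)$. The bound on $(\log S)'$ and \eqref{eq:contra} give
\[Q_0(y)\geq-C(1+\alpha h)\eps-C\alpha h\theta/A,\qquad|\bar v-v|\geq ch.\]
Note that $\alpha h\theta\geq c\theta^2(1+\alpha h)$, because $\alpha h>c_1\theta$ and $\theta\leq C$.

\emph{A long edge with $\vartheta<\pi/4$.} Here we tilt the mirror. Let $p'=p\cos(c_2\theta)+q\sin(c_2\theta)$ and $\bar v=v-2(p'\cdot v)p'$, where $c_2$ is a constant so small that $b\cdot p'\leq-\theta/2$ and $2c_2\theta\leq\pi/12$. We have
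\[p'\cdot v=|v|\sin(\vartheta+c_2\theta)\geq c\theta h,\qquad-p\cdot\bar v=|v|\sin(\vartheta+2c_2\theta)\geq p\cdot v+c\theta h.\]
So \eqref{eq:target} holds, and \eqref{eq:contra} gives $-\zeta(y)\geq\zeta(v)+c\theta h$. Since $S(s)/s$ is nondecreasing,
\[Q_0(y)\geq c\theta,\qquad|\bar v-v|\geq c\theta h.\]

In all three cases \eqref{eq:Q} yields $Q(y)\geq(1+\alpha h)(c\theta^2-C\eps)$, which is positive for large $A$. This contradiction completes the proof.
\end{proof}

\section{Proof of main results}\label{sec:proof}

We first show that $u$ is carried along the flow. The theorems then follow by tracking this transport up to the regions of high density, where Lemma \ref{lem:pocket} applies.

\begin{proposition}\label{prop:step}
Suppose $\ell+\eps\leq c$. For every vertex $x$ there are $t\in[0,1]$ and a vertex $x'$ such that
\[|x'-\varphi_t(x)|\leq C\delta,\qquad u(x)\leq u(x')+\ell^4,\]
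and either $t=1$ or $\dist(x',\O)\leq6\ell$.
\end{proposition}

\begin{proof}
Let $x_t=\varphi_t(x)$ and $k=\|D^2F\|_\infty$. For a large constant $A$, set
\[\zeta(t,y)=e^{-kt}\sqrt{\delta^2+|y-x_t|^2}-A\delta t,\qquad G(s)=e^{2\alpha\delta(s-3\delta)}.\]
Let $(t,x')$ maximize $u(y)-G(\zeta(t,y))$ over $[0,1]\times\X$. Since $\alpha\ell\geq1$, we have
\begin{equation}\label{eq:ad}
\alpha\delta^2\geq\log(1/\ell).
\end{equation}
Thus $G(\zeta(0,x))\leq\ell^4$. Comparing with $(0,x)$ gives $u(x)\leq u(x')+\ell^4$ and $G(\zeta(t,x'))\leq2$. The latter implies $\zeta(t,x')\leq4\delta$, so $|x'-x_t|\leq e^k(A+4)\delta$.

Suppose that $t<1$ and $\dist(x',\O)>6\ell$. Then $\partial_t\zeta(t,x')\geq0$. Theorem \ref{thm:cons} applies with $\Psi'=\delta$ and $\Lambda=1/\delta$. As $\ell\leq\delta^2$, it gives $\nabla F\cdot\nabla\zeta\geq-C\delta$ at $(t,x')$, with $C$ independent of $A$. On the other hand,
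\[\partial_t\zeta+\nabla F\cdot\nabla\zeta=-ke^{-kt}\sqrt{\delta^2+|x'-x_t|^2}+(\nabla F(x')-\nabla F(x_t))\cdot\nabla\zeta-A\delta\leq-A\delta.\]
This is impossible if $A>C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hill}]
Any compact subset of $H$ lies in a compact connected subset that contains $\O\cap H$. Lemma \ref{lem:pocket}, with $U=H$, $N=\varnothing$ and $y\in\O\cap H$, therefore gives
\begin{equation}\label{eq:top}
|u-g_H|\leq Ce^{-c\alpha}\quad\text{on any fixed compact subset of }H.
\end{equation}
Since $H$ is forward invariant and $K$ is compact, $\varphi_T(K)\subset H$ for some integer $T$. Up to time $T$, the orbits from $K$ stay a positive distance from $\O\setminus H$.

Starting from $x\in K\cap\X$, apply Proposition \ref{prop:step} $T$ times, stopping early if we come within $6\ell$ of $\O$. By Gronwall's inequality, the vertices produced stay within $C\delta$ of the orbit of $x$. The last one is close to $\varphi_T(K)$ or to $\O\cap H$, so \eqref{eq:top} applies to it. Hence $u(x)\leq g_H+Ce^{-c\alpha}+T\ell^4$.
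\end{proof}

Near $\Sigma$ the number of steps is unbounded, and we replace Gronwall's inequality by shadowing. Under (G), the flow $\varphi_t$ is Morse--Smale, hence structurally stable \cite{PS,Robinson}. Such flows have the \emph{Lipschitz shadowing property} \cite{Pilyugin,PPT}: there are $C,c>0$ such that, if $y:\R\to\T^d$ satisfies
\[|y(t+s)-\varphi_s(y(t))|\leq\tau\leq c\quad\text{for all }t\in\R,\ s\in[0,1],\]
then there are a point $x_*$ and an increasing homeomorphism $\vartheta$ of $\R$, with $\vartheta(0)=0$, such that $|y(t)-\varphi_{\vartheta(t)}(x_*)|\leq C\tau$ for all $t$.

\begin{proof}[Proof of Theorem \ref{thm:water}]
1. Apply Lemma \ref{lem:pocket} with $K=\{m\}$, $N=\varnothing$ and $U$ a small ball. It shows that $u$ oscillates by at most $C\ell^3$ on a fixed ball around each mode $m$. Let $u_m$ be one of its values there. We claim that
\begin{equation}\label{eq:basin}
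|u(x)-u_m|\leq C\ell^3\quad\text{if }x\text{ is in the basin of }m\text{ and }\dist(x,\Sigma)\geq C\delta.
\end{equation}

Apply Proposition \ref{prop:step} repeatedly to obtain vertices $x=x^0,x^1,\dots$. Stop at the first $x^J$ that is within $6\ell$ of $\O$ or satisfies $|\nabla F(x^J)|\leq A\delta$. Along an orbit, $|\nabla F|$ changes by a bounded factor in unit time. So for a large constant $A$, each full step satisfies
\[F(x^{j+1})-F(x^j)\geq c|\nabla F(x^j)|^2-C\delta|\nabla F(x^j)|-C\delta^2\geq\delta^2.\]
Hence $J\leq C/\delta^2\leq C/\ell$, and $u(x)\leq u(x^J)+C\ell^3$. Because $F$ is Morse, $x^J$ is within $C\delta$ of a labeled point $o$ or of a critical point $z$.

Let $y(t)$ follow the backward orbit of $x$ for $t\leq0$, and then the orbit segments used in the construction. Continue it by the orbit of $o$, or by the constant $z$. Shadowing applies with $\tau=C\delta$. It gives a point $x_*$ within $C\delta$ of $x$ whose forward orbit either passes within $C\delta$ of $o$, or eventually stays within $C\delta$ of $z$.

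The backward orbit of $o$ converges to a nondegenerate minimum, near which the backward flow is a contraction. So the maps $\varphi_{-t}$, $t\geq0$, are uniformly Lipschitz near $o$. In the first case $x$ is therefore within $C\delta$ of the backward orbit of $o$, which lies in $\Sigma$. This is excluded if the constant in \eqref{eq:basin} is large.

In the second case the orbit of $x_*$ converges to $z$. Both $x$ and $x_*$ lie in a ball that misses $\Sigma$, so they lie in the same basin, and $z=m$. This proves \eqref{eq:basin}.

\medskip
2. It remains to show that $|u_m-g_m|\leq C\ell^3$. We argue by downward induction on $a=a(m)$. In case (a), the component of $\{F>a-\tau\}$ containing $m$ is a hill with value $g_m$ when $\tau$ is small, and \eqref{eq:top} applies.

In case (b), let $z$ be the pass, and let $\gamma$ be the orbit from $z$ to $m'$. By (G), the closure of $\gamma$ misses $\O$. For small $\varrho$, put
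\[K_0=\overline\Omega\cup\big(\overline{\Omega'}\cap\overline{B(z,\varrho)}\big),\qquad Z=\overline{\Omega'}\cap\partial B(z,\varrho).\]
The set $K_0$ contains no labeled point. Orbits from $Z$ stay in $\Omega'$ for $t>0$. By the Hartman--Grobman theorem, they follow $\gamma$ as closely as we wish when $\varrho$ is small. So they avoid $\O$ and converge to $m'$. Thus $Z$ has a neighborhood $N$ whose closure lies in the basin of $m'$ and misses $\Sigma$.

The closure of $\{F\geq a\}\setminus K_0$ meets $K_0$ only in $Z$. A sufficiently thin neighborhood $U$ of $K_0$ therefore contains no labeled point and has $F<a$ on $\partial U\setminus N$. Let $K$ be a path in $K_0$ from $m$ through $z$ to a point of $\gamma$, and let $y$ be a vertex nearest to that point. By \eqref{eq:basin}, $u=u_{m'}+O(\ell^3)$ at $y$ and near $N$. Lemma \ref{lem:pocket} now gives $|u_m-u_{m'}|\leq C\ell^3$.
\end{proof}

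\begin{proof}[Proof of Theorem \ref{thm:profile}]
Let $z$ be the pass. The flow on $\Gamma$ contracts exponentially to $z$, so $\varsigma$ is smooth. Differentiating \eqref{eq:var} along the flow gives
\begin{equation}\label{eq:ode}
\nabla F\cdot\nabla\log\varsigma=\lambda-\varsigma^{-2}\quad\text{on }\Gamma.
\end{equation}
Fix a small $\tau>0$. For $\xi\in\Gamma\setminus\{z\}$, let $T(\xi)\in\R$ be the time at which the orbit of $\xi$ meets $\{F=F(z)-\tau\}$, and put $T(z)=-\infty$. The sublevel sets of $T$ are compact, and $\nabla F\cdot\nabla T=-1$. Choose $T_0$ with $T\leq T_0$ on $K$.

We use the coordinates $x=\xi+s\nu(\xi)$ on $U=\{T(\xi)\leq T_0+2,\ |s|\leq c\}$. A point of $U$ with $s\neq0$ flows close to $z$ and then follows one of the two orbits that leave $z$, avoiding $\O$. So near $U$ the set $\Sigma$ coincides with $\{s=0\}$. Let
\[\chi=(T(\xi)-T_0)_+^3,\qquad\zeta=\frac s{\varsigma(\xi)}+\chi+A\delta_1,\qquad G(\zeta)=\erf(\sqrt\alpha\,\zeta),\]
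where $A$ is a large constant and $A\delta_1\leq1$. Since $\chi=0$ for $\xi\in K$, it suffices to prove that $u-G(\zeta)\leq C\ell^3$ on $U\cap\X$.

Let $C_1$ be large. Where $s\leq-C_1\delta$, Theorem \ref{thm:water} gives $u\leq-1+C\ell^3$. Where $s\geq C_1\delta$, or where $|s|\leq C_1\delta$ and $T\geq T_0+1$, we have $\zeta\geq2\delta$, so $G(\zeta)\geq1-\ell^4$ by \eqref{eq:ad}. The bound holds in all these regions.

It remains to exclude a maximum of $u-G(\zeta)$ with $|s|\leq C_1\delta$ and $T\leq T_0+1$. At such a point, Theorem \ref{thm:cons} with $\Psi'(\zeta)=-\zeta$ gives
\begin{equation}\label{eq:touch}
\nabla F\cdot\nabla\zeta-\zeta|\nabla\zeta|^2\geq-C(\sqrt\eps+\ell)\geq-C\delta_1.
\end{equation}
Since $\nabla F\cdot\nabla s=\lambda s+O(s^2)$, \eqref{eq:ode} shows that $\nabla F\cdot\nabla(s/\varsigma)=s/\varsigma^3+O(s^2)$. We also have
\[\nabla F\cdot\nabla\chi\leq-c|\nabla\chi|,\qquad\varsigma^{-2}\leq|\nabla\zeta|^2\leq\varsigma^{-2}+C(|s|+|\nabla\chi|).\]
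The left side of \eqref{eq:touch} is thus at most
\[Cs^2+(C|s|-c)|\nabla\chi|-A\delta_1\varsigma^{-2}\leq C\delta^2-cA\delta_1.\]
As $\delta^2\leq2\delta_1$, this contradicts \eqref{eq:touch} for large $A$. The statement about the sign follows because $\delta_1\geq\ell$ and $\alpha\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We add small ridges to $F$ that confine its gradient flow to a tube around the curve. Extend the curve slightly backward, and parametrize it as $\gamma:[a_0,a_1]\to\T^d$ with $F(\gamma(t))=t$. Then $a_0<F(x_0)<a_1$ and $\gamma(a_1)\in H$. Let
\[\phi(x)=|x-\gamma(F(x))|,\qquad U=\{a_0\leq F\leq a_1,\ \phi\leq3\varrho\}.\]
For small $\varrho$, the tube $U$ contains no labeled or critical points, and $U\cap\{F=a_1\}\subset H$. The vector $x-\gamma(F(x))$ is almost tangent to the level set of $F$ through $x$. So where $\phi>0$, the component of $\nabla\phi$ orthogonal to $\nabla F$ has length at least $1/2$.

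Choose $M$ with $\nabla F\cdot\nabla\phi\leq\frac12M|\nabla\phi|^2$ on $U\cap\{\phi>0\}$. Choose $P=P_n\to0$ with $P/\ell_n\to\infty$ and $MP\leq R_n$. Let $\chi:\R\to[0,1]$ be smooth, zero near $0$ and one on $[\varrho,\infty)$. Define
\[W=F+MP\chi(\phi)\cos(\phi/P),\]
and let $\hat f_n=e^W$ on $U$ and $\hat f_n=f$ elsewhere. On $U$ we have $c\leq|\nabla W|\leq C$ and $|D^2W|\leq C/P$. Moreover,
\begin{equation}\label{eq:wall}
\nabla W\cdot\nabla\phi\leq0\quad\text{where }\phi\geq\varrho\text{ and }\sin(\phi/P)\geq\tfrac12.
\end{equation}

We use a barrier that increases in $\phi$ only where \eqref{eq:wall} holds. Let
\[\Theta(s)=\int_0^s\chi_1(t)\big(\sin(t/P)-\tfrac12\big)_+^2\,dt,\]
where $\chi_1\geq0$ is a fixed smooth function supported in $(\varrho,2\varrho)$, large enough that $\Theta(2\varrho)\geq1$ for small $P$. Fix $a_0<t_1<t_2<F(x_0)$ and $k\geq1$, and put
\[\zeta=\Theta(\phi)+e^{-k(W-t_1)}.\]
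With constants that depend on $k$, we have $|\nabla\zeta|\leq C$, $|D^2\zeta|\leq C/P$ and, by \eqref{eq:wall}, $\nabla W\cdot\nabla\zeta\leq-c$.

Apply Theorem \ref{thm:cons} with this $W$, with $\Psi=0$, $\eps=\eps_0$ and $\Lambda=C/P$. The right side of \eqref{eq:cons} tends to zero. So for large $n$, the maximum of $u_n-\zeta$ over $U\cap\X_n$ is attained within $6\ell_n$ of $\partial U$. Near $\{\phi=3\varrho\}$ and $\{F=a_0\}$ we have $\zeta\geq1\geq u_n$. Near $\{F=a_1\}$ we have $u_n=g_H+o(1)$ by \eqref{eq:top}, whose proof needs $\max|\Xi|$ to be small but not $E$. Since $g_H\geq0$, we conclude that $u_n\leq g_H+\zeta+o(1)$ on $U$.

On the neighborhood $U\cap\{\phi<\varrho,\ F>t_2\}$ of $x_0$, this gives $u_n\leq g_H+e^{-k(t_2-t_1)}+o(1)$. Letting $k\to\infty$ after $n\to\infty$ proves the upper bound, and the lower bound is the same.
\end{proof}

\section{Applications to learning}\label{sec:app}

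\subsection{The number of labels}

Castelli and Cover \cite{CC} showed that labels have exponential value in identifiable mixture models. Lipschitz learning achieves the same without a parametric model.

Let $\rho$ be a positive $C^2$ density, and let $H_1,\dots,H_J$ be disjoint components of superlevel sets of $\rho$. Suppose that almost every orbit enters one of them. For a Morse density, small neighborhoods of the modes will do. Suppose also that the true class $Y(x)\in\{-1,1\}$ depends only on which $H_j$ the orbit of $x$ enters, and that both classes occur. Put $q=\min_j\int_{H_j}\rho$.

\begin{corollary}
Draw $m$ labeled points independently from $\rho$, and classify $n$ further points by the sign of $u_n$ under the assumptions of Corollary \ref{cor:iid}. With probability at least $1-Je^{-qm}$, the fraction of errors tends to zero as $n\to\infty$. In contrast, every rule that uses only the labeled points has expected error at least $c/m$ for some translate of $(\rho,Y)$.
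\end{corollary}

\begin{proof}
With the stated probability, every $H_j$ contains a labeled point and is therefore a hill. The catchments then have full measure, since the labeled points exclude only finitely many orbits. Exhaust the catchments by compact sets and apply Theorem \ref{thm:hill} and the law of large numbers.

For the second claim, let $\Delta(t)$ be the volume of $\{Y(\cdot-te)\neq Y\}$, where $e$ is a direction for which $\Delta\not\equiv0$. This function is continuous and subadditive, so $\Delta(t)\geq ct$ for small $t>0$. The laws of one labeled point under the two translates differ by at most $C(t+\Delta(t))\leq C\Delta(t)$ in total variation. Choose $t$ with $\Delta(t)=c/m$, where $c$ is small. The laws of the two samples then differ by at most $1/2$, so the sum of the two expected errors is at least $\frac12\Delta(t)\min\rho$.
\end{proof}

The first statement holds for any number of classes under the one-versus-rest rule, by applying Theorem \ref{thm:hill} to each class.

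\subsection{An example for the rate}\label{sec:example}

We show that the term $\sqrt E$ is attained. Let $\sigma(x,y)=1$ for $|x-y|<2h$ and $0$ otherwise. Let $h\to0$, $r/h\to0$ and $\alpha h/\log(1/h)\to\infty$.

Take $\Gamma$ as in Theorem \ref{thm:profile}, with a hill $H$ around one of the two adjacent modes. For a small fixed $\theta$, there is a smooth curve $\gamma$ that starts at distance $c\theta$ from $\Sigma$ on the other side of $\Gamma$, ends in $H$, avoids labeled and critical points, and makes an angle at most $\theta$ with $\nabla F$. To get one, tilt a segment of an orbit in $\Gamma$ and then continue along the flow.

Choose vertices $x_0,\dots,x_J$ within $r$ of points spaced $2h-3r$ apart along $\gamma$. Among these, exactly the consecutive ones are adjacent, and $w_j=w(x_j,x_{j+1})$ will be increasing in $j$. Let $\Xi=R:=2\|\nabla F\|_\infty\theta^2h$ at these vertices and $\Xi=0$ elsewhere, so that $E\leq C\theta^2$. Every neighbor $y$ of $x_j$ has
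\[F(y)\leq F(x_{j+1})+2h\|\nabla F\|_\infty(1-\cos\theta)+o(h)\leq F(x_{j+1})+R/2+o(h).\]
Each edge from $x_j$ to a vertex off the chain therefore has weight at most $e^{-\alpha R/3}w_j\leq h^2w_j$.

Let $S_j=w_j|u(x_{j+1})-u(x_j)|$ and $S_{-1}=0$. By \eqref{eq:graph}, if $S_j>0$ then some other edge at $x_j$ has slope at least $S_j$. So $S_j\leq\max\{S_{j-1},h^2w_j\}$, and by induction $S_j\leq h^2w_j$. Summing over the chain gives $|u(x_0)-u(x_J)|\leq Ch$, and $u(x_J)\to g_H$ by \eqref{eq:top}. Thus $x_0$ receives the wrong label, although its distance from $\Sigma$ is at least $c\sqrt E$.

\section{Conclusions}

With finitely many labels and a growing exponent, self-tuning Lipschitz learning recovers the basins of attraction of the data density. It does so whenever the density estimate is accurate at the scale $h+1/\alpha$, and this requirement is sharp in the worst case. The exponent therefore acts as a second smoothing parameter: increasing it moves the decision boundary toward the watershed, and shortens the length over which errors in the estimate are tolerated. We leave open the case of random data beyond the range \eqref{eq:scaling}, where those errors are large but have no preferred direction.

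\appendix

\section{Density estimation}\label{app}

We prove Corollary \ref{cor:iid}. Put $\tau=\log n/(nh^d)$, which tends to zero by \eqref{eq:scaling}. Each bound below holds with probability at least $1-n^{-2}$, on an event that does not involve $\alpha$. A union bound over cubes gives $r/h\leq C\tau^{1/d}$.

In case (i), let $f=\rho\int\Phi(|z|)\,dz$. The bias of $\hat f$ is $O(h^2)$, since the kernel is radial and $\rho$ is $C^2$. The labeled points contribute $O(1/(nh^d))$. Bernstein's inequality at each vertex and a union bound, as in \cite{Calder}, give
\begin{equation}\label{eq:kde}
\max|\Xi|\leq C(\sqrt\tau+h^2).
\end{equation}

In case (ii), let $\omega_d$ be the volume of the unit ball, and set
\[h^d=\frac{k}{n\omega_d\min\rho},\qquad\beta=\Big(\frac{\min\rho}{\rho}\Big)^{1/d},\qquad f=\frac1\beta.\]
The ball $B(x,t)$ has mass $\omega_dt^d\rho(x)(1+O(t^2))$. By Chernoff's inequality and a union bound, the distance from each vertex $x$ to its $k$th neighbor is $h\beta(x)(1+O(\sqrt\tau+h^2))$. This gives \eqref{eq:sigma} with $\Phi=1_{(-\infty,1]}$ and $\eta=C(\sqrt\tau+h)$. It also gives \eqref{eq:kde} once $\hat f$ is multiplied by the constant $h$.

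In both cases $f$ has the same orbits and superlevel sets as $\rho$, and
\[\eps\leq C\big(\tau^{1/d}+\sqrt\tau/\ell+\ell\big).\]
The right side tends to zero by \eqref{eq:scaling}, and the Borel--Cantelli lemma completes the proof.

\end{document}
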